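# ON THE LOW-RANK-PLUS-SHIFT THEOREM IN LATENT SEMANTIC INDEXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Simon and Zha: if the Gram matrix of $[A,D]$ is a positive semi-definite matrix of rank $k$ plus a positive multiple of the identity, then truncating $A$ to rank $k$ does not change the best rank-$k$ approximation of $[A,D]$. The proof treats the truncation as an orthogonal projection, and it uses neither left singular vectors nor a decomposition of $D$. Under the same hypothesis on the complete matrix, the argument also covers repeated updating and merging of column blocks.

**1. Introduction.** In latent semantic indexing (LSI), a collection of $n$ documents over $m$ terms is stored as a matrix $A\in\mathbb R^{m\times n}$, and queries are answered from a truncated singular value decomposition (SVD) of $A$. Let $v_1,\dots,v_n$ be right singular vectors of $A$, that is, orthonormal eigenvectors of $A^TA$ listed in nonincreasing order of their eigenvalues. The truncated SVD, or best rank-$k$ approximation, is

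$$
\operatorname{best}_k(A)=A\sum_{i\le k}v_iv_i^T=A\Big(I-\sum_{i>k}v_iv_i^T\Big). \tag{1.1}
$$

It equals $A$ when $n\le k$. If the $k$-th and $(k+1)$-st singular values coincide, it may depend on the choice of the $v_i$, and we allow every choice.

By the time new documents $D$ arrive, usually only $\operatorname{best}_k(A)$ has been kept. An updating algorithm therefore works with $[\operatorname{best}_k(A),D]$ in place of $[A,D]$. The main theorem of Simon and Zha [3, Theorem 3.5], see also [5], says that this gives the same rank-$k$ approximation when the Gram matrix of $[A,D]$ has *low-rank-plus-shift* form $X+\sigma^2I$, with $\sigma>0$ and $X$ positive semi-definite of rank $k$. Their proof builds a block factorization of $[A,D]$ from the SVDs of $A$ and $D$.

The closest later work is by Zha and Zhang [6], who analyze this structure further and allow both blocks to be truncated, and by Zhang and Zha [7], who give necessary and sufficient conditions for recovering a truncated SVD from those of column blocks.¹ Updating has been interpreted as a Rayleigh–Ritz projection in [4] and related to eigensolvers for the Gram matrix in [1]. Exactness of hierarchical merging for matrices of rank $k$ is proved in [2].

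Our aim is a simpler proof of the theorem of Simon and Zha. Two ideas are taken from [3]: the directions dropped from $A$ should also be dropped from $[A,D]$, and the semi-definiteness of $X$ is what forces this. We express both through a single identity, $XP=X$, which removes the need for a block factorization. Section 2 contains the complete proof. Section 3 applies the same argument to repeated updating, Section 4 gives an example, and Section 5 closes with some remarks.

¹ The full texts of [5, 6, 7] were not available to us, and our account of them rests on abstracts, secondary sources and recollection. We know of no simpler proof than the one below, but our step-by-step comparison is with [3] only.

**2. A Short Proof of the Updating Theorem.** We write $\mathcal R(\cdot)$ for the column space and $\mathcal N(\cdot)$ for the null space of a matrix. An orthogonal projector is a matrix $P$ with $P=P^T=P^2$. We begin by identifying projections that leave the truncated SVD unchanged.

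LEMMA 2.1. *Let $M^TM=X+\sigma^2I$, where $\sigma>0$ and $X$ is symmetric positive semi-definite of rank $r$. Let $P$ be an orthogonal projector with $XP=X$. Then the first $r$ right singular vectors of $MP$, however chosen, span $\mathcal R(X)$, and*

$$
\operatorname{best}_r(MP)=\operatorname{best}_r(M),
$$

*both sides being uniquely determined.*

*Proof.* Since $PX=XP=X$,

$$
(MP)^T(MP)=X+\sigma^2P. \tag{2.1}
$$

This symmetric matrix leaves $\mathcal R(X)$ invariant, and hence also $\mathcal R(X)^\perp=\mathcal N(X)$. On $\mathcal R(X)$ it acts as $X+\sigma^2I$, with $r$ eigenvalues greater than $\sigma^2$. On $\mathcal N(X)$ it acts as $\sigma^2P$, with eigenvalues at most $\sigma^2$. This proves the first assertion. If $\Pi$ is the orthogonal projector onto $\mathcal R(X)$, then (1.1) gives $\operatorname{best}_r(MP)=MP\Pi=M\Pi$. The case $P=I$ gives $\operatorname{best}_r(M)=M\Pi$. □

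THEOREM 2.2 (Simon and Zha). *Let $A\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times p}$, and put $\hat B=[A,D]$ and $B=[\operatorname{best}_k(A),D]$, for any choice of $\operatorname{best}_k(A)$. Suppose that*

$$
\hat B^T\hat B=X+\sigma^2I,\qquad \sigma>0,
$$

*with $X$ symmetric positive semi-definite of rank $k$. Then*

$$
\operatorname{best}_k(B)=\operatorname{best}_k(\hat B),
$$

*both sides being uniquely determined.*

*Proof.* We show that $B=\hat BP$ with $P$ as in Lemma 2.1. If $n\le k$, take $P=I$. Otherwise let $V=[v_{k+1},\dots,v_n]$ hold the discarded right singular vectors of $A$, and set

$$
W=\begin{bmatrix}V\\0\end{bmatrix}\in\mathbb R^{(n+p)\times(n-k)},\qquad P=I-WW^T.
$$

Then $P$ is an orthogonal projector, and $B=\hat BP$ by (1.1).

The matrix $A^TA-\sigma^2I$ is the leading $n\times n$ block of $X$, so it is positive semi-definite of rank at most $k$. Its $n-k$ smallest eigenvalues, which belong to the columns of $V$, are therefore zero. Hence

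$$
(X^{1/2}W)^T(X^{1/2}W)=W^TXW=V^T(A^TA-\sigma^2I)V=0.
$$

Thus $XW=0$, so $XP=X$, and Lemma 2.1 applies with $M=\hat B$ and $r=k$. □

This is the full statement of [3, Theorem 3.5]. The condition $m\ge n+p$ listed there holds automatically, because $\hat B^T\hat B$ is nonsingular.

For comparison, the proof in [3] takes the SVDs of both $A$ and $D$ and partitions the transformed product $A^TD$ into four blocks. It then derives three orthogonality relations among left singular subspaces, constructs a new basis in which to factor $\hat B$, and invokes a lemma on deleting terms of an SVD. None of these steps is needed above. Nor do we have to keep track of the ranks of the two diagonal blocks of $X$, a point to which we return in Section 4.

**3. Repeated Updating and Merging.** The experiments in [3] also add documents one group at a time, and the closing section of that paper proposes merging separately truncated collections. The matrices produced along the way are in general rank deficient, so they no longer satisfy the hypothesis of Theorem 2.2. The identity $XP=X$ does persist.

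To treat these schemes together, define the *reductions* of a matrix recursively, for a fixed $k$:

1. $M$ is a reduction of $M$.
2. If $R_1$ and $R_2$ are reductions of $M_1$ and $M_2$, then $[R_1,R_2]$ is a reduction of $[M_1,M_2]$.
3. If $R$ is a reduction of $M$, then so is any choice of $\operatorname{best}_k(R)$.

THEOREM 3.1. *Let $M^TM=X+\sigma^2I$, where $\sigma>0$ and $X$ is symmetric positive semi-definite of rank $k$. Then $\operatorname{best}_k(R)=\operatorname{best}_k(M)$ for every reduction $R$ of $M$.*

*Proof.* By Lemma 2.1 it suffices to show that $R=MP$ for an orthogonal projector $P$ with $XP=X$. We prove this under the weaker assumption $\operatorname{rank}(X)\le k$, by induction on the construction of $R$. For rule 1, take $P=I$.

For rule 2, write $X=C^TC$ and partition $C=[C_1,C_2]$ in the same way as $M=[M_1,M_2]$. Then $M_j^TM_j=C_j^TC_j+\sigma^2I$ and $\operatorname{rank}(C_j)\le k$. By induction, $R_j=M_jP_j$ for an orthogonal projector $P_j$ with $C_j^TC_j(I-P_j)=0$. Since $\mathcal N(C_j^TC_j)=\mathcal N(C_j)$, we have $C_jP_j=C_j$. So $P=\operatorname{diag}(P_1,P_2)$ satisfies $[R_1,R_2]=MP$ and $CP=C$, whence $XP=X$.

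For rule 3, let $R=MP$ with $XP=X$. By (1.1), $\operatorname{best}_k(R)=MPQ$, where $Q$ is the orthogonal projector onto the span of the retained right singular vectors of $R$. This span contains $\mathcal R(X)$ by Lemma 2.1, so $XQ=X$. Since $M$ has full column rank, $\mathcal N(R)=\mathcal N(P)$. Each right singular vector of $R$ therefore lies in $\mathcal N(P)$ or in $\mathcal N(P)^\perp$, so $P$ and $Q$ are both diagonal in this basis. It follows that $PQ$ is an orthogonal projector, and $XPQ=X$. □

Transposing Theorems 2.2 and 3.1 gives the corresponding statements for adding terms, with the hypothesis placed on the Gram matrix of the rows.

**4. An Example.** Let $k=1$, $e=(1,1,1)^T$, and

$$
\hat B=[A,D]=\left[\begin{array}{cc|c}1&1&1\\1&0&0\\0&1&0\\0&0&1\end{array}\right],\qquad
B=\left[\begin{array}{cc|c}1&1&1\\ 1/2&1/2&0\\ 1/2&1/2&0\\0&0&1\end{array}\right].
$$

Here $\hat B^T\hat B=ee^T+I$, so $X=ee^T$ and $\sigma=1$. The discarded direction is $W=(1,-1,0)^T/\sqrt2$, and $XW=0$. As (2.1) predicts, truncating $A$ changes the eigenvalues of the Gram matrix from $4,1,1$ to $4,1,0$ and keeps the leading eigenvector $e$. Both matrices have the best rank-one approximation $\frac13(3,1,1,1)^Te^T$.

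The example also shows the benefit of not tracking the ranks

$$
k_1=\operatorname{rank}(A^TA-\sigma^2I),\qquad k_2=\operatorname{rank}(D^TD-\sigma^2I).
$$

The proof in the report [3] asserts that $k_1+k_2=k$, whereas here $k_1=k_2=k=1$. In general one has only $k_1+k_2\ge k$, so the block sizes in that proof need adjusting. The statement of the theorem is unaffected.

**5. Concluding Remarks.** Under the low-rank-plus-shift hypothesis, truncating a block of columns to rank $k$ removes only directions in $\mathcal N(X)$, while the best rank-$k$ approximation is determined by the action of the matrix on $\mathcal R(X)$. This proves the theorem of Simon and Zha, and the same reasoning covers repeated updating and merging. Our results assume that the structure holds exactly. For perturbation analyses of the approximate case, see [6, 7].

**REFERENCES**

[1] C. G. Baker, K. A. Gallivan and P. Van Dooren, *Low-rank incremental methods for computing dominant singular subspaces*, Linear Algebra Appl., 436 (2012), pp. 2866–2888.

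[2] M. A. Iwen and B. W. Ong, *A distributed and incremental SVD algorithm for agglomerative data analysis on large networks*, arXiv:1601.07010, 2016.

[3] H. D. Simon and H. Zha, *On updating problems in latent semantic indexing*, Report LBNL-41101, Lawrence Berkeley National Laboratory, 1997.

[4] E. Vecharynski and Y. Saad, *Fast updating algorithms for latent semantic indexing*, arXiv:1310.2008, 2013.

[5] H. Zha and H. D. Simon, *On updating problems in latent semantic indexing*, SIAM J. Sci. Comput., 21 (1999), pp. 782–791.

[6] H. Zha and Z. Zhang, *Matrices with low-rank-plus-shift structure: partial SVD and latent semantic indexing*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 522–536. Earlier version: Report LBNL-42279.

[7] Z. Zhang and H. Zha, *Structure and perturbation analysis of truncated SVDs for column-partitioned matrices*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1245–1262.
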